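\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}

\title{Overlap of many classes under dimension reduction and the width of top-$r$ classifiers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A deep network of width $n$ with a monotone activation cannot keep two linked subsets of $\R^n$ apart while lowering the dimension. We determine how many classes can be forced to collide. Consider $k$ disjoint compact classes of dimension at most $d$ in $\R^n$, such as smooth manifolds or polyhedra, and networks of any depth and of width $w$, where $3\le d+2\le w\le n$, with one of the usual monotone activations. Put $q=\lfloor (w-1)/(w-1-d)\rfloor$. If the latent dimension $m$ is less than $q$, there are classes whose $k$ images have a common point under every such network. If $q\le m<w$, the number of classes that must share a latent point is exactly $\min(k,q)$ in the worst case. We also find the least width at which a linear output layer can rank the true label among the first $r$ at every point of every such dataset. For $r\le d$ it is $\min(n+1,\,d+2+\lfloor d/r\rfloor)$.
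\end{abstract}

\section{Introduction}

Dimensionality reduction by a deep neural network (DNN) serves a classification task only if the reduced representation still distinguishes the classes. Whether this is possible depends on how the classes sit in the input space. Olah \cite{Olah} pointed out that linked circles defeat networks of width three. Yang \cite{Yang} showed that two compact sets in $\R^n$, linked with nonzero degree, have intersecting images under every DNN $\R^n\to\R^m$, $m<n$, of width at most $n$, for a class of activations that includes the usual monotone ones. Ren and Lim \cite{RL} proved a linking obstruction for all continuous monotone activations. Width $n+1$ removes the obstruction \cite{HS,YZZ}.

These theorems produce a collision between two classes. However, datasets usually have many classes, and the questions that open \cite{Yang} are posed for $k$ sets. A collision between two classes out of a thousand is a mild failure, because the latent point still leaves only two candidates for the label. This suggests the following problems.

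How many classes can be forced to share one latent point? How does this number depend on the width, the latent dimension and the dimension of the data? How wide must a DNN be if the true label only has to be among its $r$ best guesses?

We solve these problems in the worst case over datasets. Throughout, $1\le d\le n$ and $2\le w\le n$. A \emph{dataset} is a family of disjoint nonempty compact sets $A_1,\dots,A_k\subset\R^n$ of dimension at most $d$. Here dimension is understood in the smooth sense of Definition~\ref{def:dim}, which covers smooth manifolds and polyhedra. The \emph{width} of a DNN is the size of its largest hidden layer, and the depth is unrestricted. An activation is \emph{standard} if it is ReLU, a leaky ReLU, or a continuous monotone function $\sigma$ that is $C^2$ near a point where $\sigma'\sigma''\ne0$. This includes ELU, softplus, the logistic sigmoid and $\tanh$. Put
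\[
q=q(w,d)=\begin{cases}\left\lfloor \dfrac{w-1}{w-1-d}\right\rfloor & \text{if } d\le w-2,\\[2mm] \infty & \text{if } d\ge w-1.\end{cases}
\]
The main results are proved in Section~\ref{sec:app}. They are stated here for standard activations, although the lower bounds hold for all continuous monotone ones.

\medskip
\textbf{Result 1} Let $m<w$, and consider DNNs $F:\R^n\to\R^m$ of width at most $w$. For every $k$ there is a dataset such that, for every $F$, any $\min(k,q)$ of the sets $F(A_i)$ have a common point, and \emph{all $k$ of them} have a common point if $m<q$. Conversely, if $m\ge q$, then every dataset admits an $F$ for which no point lies in more than $q$ of the sets $F(A_i)$.

\medskip
Thus the collision of two classes in \cite{Yang} can be improved to a collision of $q$ classes, or of all classes, and no further. There is no intermediate regime. For example, take $n=w=101$ and $d=80$, so that $q=5$. With four latent coordinates, a million classes can be forced through one point. With five latent coordinates, the label can always be narrowed down to five candidates, and a hundred latent coordinates give no better guarantee. A linear map needs $97$ coordinates to give the same guarantee (Corollary~\ref{cor:lin}).

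In practice a classifier ends with an affine layer that outputs one score for each class. We call it a \emph{top-$r$ classifier} if, at every point of every class, at most $r$ classes score at least as high as the true one.

\medskip
\textbf{Result 2} The least width at which every dataset, with any number of classes, has a top-$r$ classifier is $\min(n+1,W)$, where
\[
W=\begin{cases} d+2+\lfloor d/r\rfloor & \text{if } r\le d \text{ or } d=1,\\ d+3 & \text{if } r>d\ge2.\end{cases}
\]

\medskip
For $100$-dimensional classes in a space of high dimension, top-$1$ classification therefore needs width $202$ and top-$5$ classification needs width $122$. No fixed $r$ brings the width below $103$.

The non-approximation theorem of \cite{Yang} has a similarly sharp extension, in which the DNN may offer $m$ guesses for the value of a function.

\medskip
\textbf{Result 3} Let $m<w$. If $m\ge q$, then for every compact $Z\subset\R^n$ of dimension at most $d$ and every continuous $f:Z\to[0,1]$, the error
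\[
\max_{x\in Z}\ \min_{1\le j\le m}|F_j(x)-f(x)|
\]
can be made arbitrarily small by DNNs $F:\R^n\to\R^m$ of width at most $w$. If $m<q$, there are $Z$ and $f$ for which the error is always at least $1/(2m)$, a bound that $m$ constants attain.

\medskip
We claim no novelty for the case of a single guess. It follows from the linking obstruction, general position and the theorem of Hanin and Sellke \cite{HS}. The minimum width for approximating vector-valued maps \cite{Hwang,CW} is a different problem, in which every output has to be correct. Prediction by short lists has been studied in learning theory \cite{CP}, but we know of no earlier sharp width bound for it.

Several tools are borrowed. The lower bounds use the Lusternik--Schnirelmann cup product argument, combined with a covering of the target as in Karasev's topological central point theorem \cite{Kar} and Gromov's work on large fibres \cite{Gro}. The upper bounds use Mather's method for generic projections \cite{Mat}. Other debts are noted where they occur.

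Section~\ref{sec:link} introduces a notion of linking for many sets and constructs examples of small dimension. Section~\ref{sec:tri} constructs a class of dimension reduction maps that keep the overlap small. Section~\ref{sec:insep} proves that linked families must overlap. Section~\ref{sec:app} applies both parts to DNNs.

\section{Links of many sets}\label{sec:link}

\subsection{Linking in terms of cup products}

We use singular cohomology with integer coefficients.

\begin{definition}\label{def:link}
Let $X,A_1,\dots,A_k$ be compact subsets of $\R^w$, with $X$ disjoint from every $A_i$, and let $q\ge1$ be an integer. The family $A_1,\dots,A_k$ is \emph{$q$-linked with $X$} if there are cohomology classes $\alpha_1,\dots,\alpha_q$ of $X$, of positive degrees, such that
\begin{enumerate}
\item $\alpha_1\smile\cdots\smile\alpha_q\ne0$;
\item for all $i$ and $j$, the class $\alpha_j$ is the restriction of a class of $\R^w\setminus A_i$.
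\end{enumerate}
\end{definition}

Suppose that $X$ and $A$ are disjoint closed oriented manifolds whose dimensions are positive and add up to $w-1$. The Alexander dual of $[A]$ evaluates on $[X]$ to the degree of the map $(x,a)\mapsto (x-a)/\|x-a\|$, up to sign. So a link pair with nonzero degree in the sense of \cite{Yang} is an instance of the case $k=q=1$.

Call a relatively open subset of $X$ \emph{inessential} if it is a disjoint union of relatively open sets $U$, each of which has a null-homotopic inclusion $U\to\R^w\setminus A_i$ for some $i$. The index $i$ may depend on $U$.

\begin{lemma}\label{lem:LS}
If $A_1,\dots,A_k$ are $q$-linked with $X$, then $X$ is not a union of $q$ or fewer inessential sets.
\end{lemma}

\begin{proof}
By condition 2, every $\alpha_j$ restricts to zero on every inessential set. Suppose that $X=U_1\cup\dots\cup U_q$ with each $U_j$ inessential, possibly empty. Then $\alpha_j$ comes from $H^*(X,U_j)$. Hence $\alpha_1\smile\cdots\smile\alpha_q$ comes from $H^*(X,X)=0$, contrary to condition 1.
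\end{proof}

\subsection{Linked families of small dimension}

\begin{proposition}\label{prop:example}
Let $d\le w-2$ and $q=q(w,d)$. For every $k$ there are disjoint sets $A_1,\dots,A_k\subset\R^w$ that are $q$-linked with a product of $q$ spheres. Each $A_i$ is a finite disjoint union of closed smooth manifolds of dimension at most $d$.
\end{proposition}

\begin{proof}
By the definition of $q$, there are integers $g_1,\dots,g_q\ge w-1-d$ with sum $w-1$. Put
\[
X=S^{g_1}\times\dots\times S^{g_q}.
\]
The manifold $X\times\R$ is diffeomorphic to an open subset of $\R^w$. This follows by induction on the number of factors, since $S^g\times\R$ is diffeomorphic to an open subset of $\R\times\R^g$. We identify $X\times\R$ with this open set, and $X$ with $X\times\{0\}$.

Choose points $o_j\in S^{g_j}$, and let $X_j=\{z\in X: z_j=o_j\}$. This is a closed manifold of dimension $w-1-g_j\le d$. Choose pairwise distinct numbers $t_{ij}\in(0,1)$, and put
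\[
A_i=\bigcup_{j=1}^q X_j\times\{-t_{ij},t_{ij}\}.
\]

We show that $X$ is a retract of $\R^w\setminus A_i$. For $(z,s)\in X\times[-1,1]$, consider the vector
\[
t_{ij}(1-|s|)\,z_j-(1-t_{ij})|s|\,o_j\in\R^{g_j+1}.
\]
It vanishes only if $z_j=o_j$ and $|s|=t_{ij}$, so it is nonzero off $A_i$. Its normalization equals $z_j$ when $s=0$ and equals $-o_j$ when $|s|=1$. Extending the normalization by the constant $-o_j$ outside $X\times[-1,1]$ gives a continuous map $\R^w\setminus A_i\to S^{g_j}$. These $q$ maps are the components of a retraction onto $X$.

Consequently every cohomology class of $X$ extends to $\R^w\setminus A_i$. Let $\alpha_j$ be the pullback to $X$ of a generator of $H^{g_j}(S^{g_j})$. The product of the $\alpha_j$ generates $H^{w-1}(X)$, so both conditions hold.
\end{proof}

\section{A special class of dimension reduction maps}\label{sec:tri}

The idea of this section is as follows. After a generic projection, the classes meet only along a set of smaller dimension. One output coordinate can name a correct label everywhere, except near the places where two labels compete. What remains to be named lies on a smaller set, so we can afford to project again and repeat.

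\begin{definition}\label{def:dim}
For $S\subset\R^N$ and an integer $e$, we write $\dim S\le e$ if $S$ is covered by countably many images of $C^\infty$ maps from manifolds of dimension at most $e$. For $e<0$ this means that $S$ is empty.
\end{definition}

For $N\ge2$ and $v\in\R^{N-1}$, define the projection $\pi_v:\R^{N-1}\times\R\to\R^{N-1}$ by $\pi_v(a,t)=a-tv$. The next lemma is a version of the multiple point case of Mather's theorem \cite{Mat}. We need it for smooth images as well as submanifolds, so we give a proof based on his rank argument.

\begin{lemma}\label{lem:mather}
Let $S_1,\dots,S_s\subset\R^N$ satisfy $\dim S_j\le d_j$. Let $Y_v$ be the set of $y\in\R^{N-1}$ for which there are pairwise distinct points $x_j\in S_j$ with $\pi_v(x_j)=y$. Then, for almost every $v$,
\[
\dim Y_v\le N-1-\sum_{j=1}^s(N-1-d_j).
\]
\end{lemma}

\begin{proof}
By taking countable unions, we may assume that $S_j$ is the image of a smooth map $(a_j,t_j):M_j\to\R^{N-1}\times\R$, where $M_j$ is a manifold of dimension $d_j$. Let $P$ be the open set of points $p=(y,z_1,\dots,z_s)\in\R^{N-1}\times\prod_j M_j$ for which the numbers $t_j(z_j)$ are pairwise distinct. Define
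\[
\Phi:P\times\R^{N-1}\to(\R^{N-1})^s,\qquad \Phi_j(p,v)=a_j(z_j)-t_j(z_j)v-y.
\]
Distinct points on a fibre of $\pi_v$ have distinct last coordinates. Hence $Y_v$ is the image of the zero set of $\Phi(\cdot,v)$ under $p\mapsto y$. It suffices to show that $0$ is a regular value of $\Phi(\cdot,v)$ for almost every $v$, since the zero set is then a manifold of the stated dimension, or is empty.

Let $\Psi$ be one of the finitely many maps obtained by selecting some scalar components of $\Phi$. Apply parametric transversality on the open set where $D\Psi$ is surjective. It shows that, for almost every $v$, the partial derivative $D_p\Psi$ is surjective at every zero $(p,v)$ of $\Psi$ at which $D\Psi$ is surjective. Fix a $v$ that has this property for all $\Psi$, and let $(p,v)$ be a zero of $\Phi$. By selecting a maximal set of components with independent differentials at $(p,v)$, we see that $D_p\Phi$ and $D\Phi$ have the same rank there. They therefore have the same image.

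Let $E$ be the annihilator of the image of $D_p\Phi$. It consists of the tuples of covectors $(\xi_1,\dots,\xi_s)$ such that
\[
\sum_j\xi_j=0,\qquad \xi_j\circ(Da_j-v\,Dt_j)(z_j)=0\quad\text{for each } j.
\]
Every element of $E$ also annihilates the image of $D_v\Phi$. This says that $\sum_j t_j\xi_j=0$, where $t_j=t_j(z_j)$. Thus $(t_1\xi_1,\dots,t_s\xi_s)$ again belongs to $E$. By iteration, $\sum_j t_j^l\xi_j=0$ for all $l\ge0$. Since the $t_j$ are distinct, the Vandermonde determinant shows that all $\xi_j$ vanish. So $D_p\Phi$ is surjective.
\end{proof}

Fix $\varepsilon>0$ and an integer $g\ge1$. We regard a compact set $\Gamma\subset\R^N\times\R$ as a multivalued function, with values $\Gamma(x)=\{t:(x,t)\in\Gamma\}$. For $r\ge1$, let $\Gamma_r$ be the set of $x$ for which $\Gamma(x)$ contains $r$ numbers at mutual distances at least $\varepsilon$. We say that $\Gamma$ has \emph{type $e$} if
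\[
\dim\Gamma_r\le e-(r-1)g\qquad\text{for all } r\ge1.
\]
For a linear map $\pi$ on $\R^N$, write $\pi\Gamma=\{(\pi x,t):(x,t)\in\Gamma\}$.

\begin{lemma}\label{lem:type}
Let $N\ge2$. If $\Gamma\subset\R^N\times\R$ has type $e$ and $e+g\le N-1$, then $\pi_v\Gamma$ has type $e$ for almost every $v$.
\end{lemma}

\begin{proof}
If $y\in(\pi_v\Gamma)_r$, then there are distinct points $x_1,\dots,x_s$ over $y$ with $x_j\in\Gamma_{r_j}$, where $r_j\ge1$ and $r_1+\dots+r_s=r$. There are countably many choices of $(r_1,\dots,r_s)$. For each choice and almost every $v$, Lemma~\ref{lem:mather} bounds the dimension of the set of such $y$ by
\begin{align*}
N-1-\sum_{j=1}^s\bigl(N-1-e+(r_j-1)g\bigr)&=e-(s-1)(N-1-e)-(r-s)g\\
&\le e-(r-1)g.\qedhere
\end{align*}
\end{proof}

\begin{definition}\label{def:tri}
Let $1\le m\le N$. A continuous map $G=(G_1,\dots,G_m):\R^N\to\R^m$ is \emph{triangular} if $m=1$, or if $(G_2,\dots,G_m)=G'\circ\pi$ for a linear map $\pi:\R^N\to\R^{N-1}$ and a triangular map $G':\R^{N-1}\to\R^{m-1}$.
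\end{definition}

\begin{proposition}\label{prop:peel}
Let $1\le m\le N$, and let $\Gamma\subset\R^N\times[a,b]$ be a compact set of type $e$, where $e+g\le N$ and $e<mg$. Then there is a triangular map $G:\R^N\to[a,b]^m$ such that
\[
\min_j|G_j(x)-t|<\varepsilon\qquad\text{for all }(x,t)\in\Gamma.
\]
\end{proposition}

\begin{proof}
We use induction on $m$. Consider the compact set
\[
\Gamma'=\{(x,t)\in\Gamma:\ \Gamma(x)\text{ contains a number } t'\le t-\varepsilon\}.
\]
Suppose that $\Gamma'(x)$ contains $r$ numbers at mutual distances at least $\varepsilon$. Then $\Gamma(x)$ contains a further number at least $\varepsilon$ below the smallest of them. Hence $\Gamma'_r\subset\Gamma_{r+1}$, and $\Gamma'$ has type $e-g$.

If $m=1$, then $e-g<0$ and $\Gamma'$ is empty. If $m\ge2$, then, since $(e-g)+g\le N-1$, Lemma~\ref{lem:type} gives a linear map $\pi:\R^N\to\R^{N-1}$ such that $\pi\Gamma'$ has type $e-g$. This set satisfies the hypotheses of the proposition with $N-1$ and $m-1$. By induction we obtain a triangular map $G'$ for it, and we put $(G_2,\dots,G_m)=G'\circ\pi$.

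In either case, the compact set
\[
E=\{(x,t)\in\Gamma:\ |G_j(x)-t|\ge\varepsilon\text{ for all } 2\le j\le m\}
\]
is disjoint from $\Gamma'$. So every nonempty $E(x)$ has diameter less than $\varepsilon$. For each $x\in\R^N$ choose $c_x\in[a,b]$, taking $c_x\in E(x)$ if this set is nonempty. By compactness of $E$, we have $E(x')\subset(c_x-\varepsilon,c_x+\varepsilon)$ for all $x'$ in a neighbourhood of $x$. Averaging the constants $c_x$ by a partition of unity gives a continuous function $G_1:\R^N\to[a,b]$ with $|G_1(x)-t|<\varepsilon$ on $E$. This completes the construction of $G$.
\end{proof}

\begin{theorem}\label{thm:list}
Let $d+2\le w\le n$ and $q=q(w,d)$. Let $Z\subset\R^n$ be compact with $\dim Z\le d$, let $f:Z\to[a,b]$ be continuous, and let $\varepsilon>0$. Then there are a linear map $L:\R^n\to\R^{w-1}$ and a triangular map $G:\R^{w-1}\to[a,b]^q$ such that
\[
\min_j|G_j(Lx)-f(x)|<\varepsilon\qquad\text{for all }x\in Z.
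\]
\end{theorem}

\begin{proof}
Take $g=w-1-d$. The graph $\Gamma$ of $f$ has type $d$, because $\Gamma_1=Z$ and $\Gamma_r$ is empty for $r\ge2$. Apply Lemma~\ref{lem:type} for $N=n,n-1,\dots,w$ in turn. This gives a linear map $L:\R^n\to\R^{w-1}$ such that $L\Gamma$ has type $d$. We have $q=1+\lfloor d/g\rfloor\le w-1$, and so $d<qg$. Proposition~\ref{prop:peel} now applies to $L\Gamma$ with $N=w-1$ and $m=q$.
\end{proof}

\section{Overlap of linked families under dimension reduction}\label{sec:insep}

Throughout this section, $H:\R^w\to\R^w$ is a locally uniform limit of homeomorphisms of $\R^w$.

\begin{theorem}\label{thm:overlap}
Let $A_1,\dots,A_k$ be $q$-linked with $X$. Let $F=T\circ H$, where $T:\R^w\to\R^m$ is affine and $m<w$. If $I\subset\{1,\dots,k\}$ satisfies $|I|\le q$, or if $m<q$ and $I$ is arbitrary, then
\[
F(X)\cap\bigcap_{i\in I}F(A_i)\ne\emptyset.
\]
\end{theorem}

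\begin{proof}
By compactness the conclusion passes to locally uniform limits, so we may assume that $H$ is a homeomorphism. Choose $v\ne0$ in the kernel of the linear part of $T$.

Let $V\subset\R^m$ be an open set disjoint from $F(A_i)$, and let $U=X\cap F^{-1}(V)$. The homotopy
\[
x\mapsto H^{-1}(H(x)+sv),\qquad x\in U,\quad s\ge0,
\]
does not change the value of $F$, so it avoids $A_i$. For large $s$, the set $H(X)+sv$ lies in a ball disjoint from $H(A_i)$, and can be contracted there. Hence the inclusion $U\to\R^w\setminus A_i$ is null-homotopic.

Suppose that the intersection in the statement is empty. Then the open sets $V_i=\R^m\setminus F(A_i)$, $i\in I$, cover $F(X)$. If $|I|\le q$, their preimages form a cover of $X$ by at most $q$ inessential sets, contrary to Lemma~\ref{lem:LS}.

Now let $m<q$. Take a triangulation of $\R^m$ so fine that every open vertex star of its barycentric subdivision that meets $F(X)$ lies in some $V_i$. These stars cover $\R^m$. For each $j=0,\dots,m$, the stars of the barycentres of the $j$-simplices are pairwise disjoint, so the preimage in $X$ of their union is inessential. Thus $X$ is covered by $m+1\le q$ inessential sets, which is again impossible.
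\end{proof}

We next consider affine scores $\ell_1,\dots,\ell_k:\R^w\to\R$. They need not factor through a space of lower dimension, so a separate argument is required. For $x\in A_i$, define the \emph{rank} of $x$ to be the number of $j$ with $\ell_j(H(x))\ge\ell_i(H(x))$. Put $c_w=(w+3)^{-(w+4)}$.

\begin{theorem}\label{thm:rank}
Let $A_1,\dots,A_k$ be disjoint and $q$-linked with $X$, and let $R$ be the largest rank of a point of $\bigcup_iA_i$. Then $R\ge\min(k,q)$. If $2q\ge w+2$, then also $R\ge c_wk$.
\end{theorem}

\begin{proof}
Let $I$ be a nonempty set of at most $q$ labels. The closed convex sets
\[
C_i=\{y\in\R^w:\ \ell_i(y)\le\ell_j(y)\text{ for all } j\in I\},\qquad i\in I,
\]
cover $\R^w$. We claim that $H(A_i)$ meets $C_i$ for some $i\in I$. If not, there is a homeomorphism $h$ close to $H$ with $h(A_i)\cap C_i=\emptyset$ for all $i\in I$. Enlarge each $C_i$ to an open convex set $C_i'$ that still avoids $h(A_i)$. The sets $X\cap h^{-1}(C_i')$ are inessential and cover $X$, contrary to Lemma~\ref{lem:LS}.

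By the claim, there is a point $y_I$ such that the set
\[
J_I=\Bigl\{j:\ \ell_j(y_I)\ge\min_{i\in I}\ell_i(y_I)\Bigr\}
\]
has at most $R$ elements. Since $I\subset J_I$, this proves that $R\ge\min(k,q)$.

Now let $2q\ge w+2$. We may assume that $k\ge w+3$, since $R\ge1$. The following count is in the manner of B\'ar\'any, Schmerl, Sidney and Urrutia \cite{BSSU}. Let $S$ be any set of $w+3$ labels. The affine functions on $\R^w$ form a space of dimension $w+1$. By Radon's theorem there are disjoint nonempty sets $I,I'\subset S$, with $|I|\le|I'|$, such that some convex combination of the $\ell_i$, $i\in I$, equals a convex combination of the $\ell_j$, $j\in I'$. We have $|I|\le\lfloor(w+3)/2\rfloor\le q$. Evaluating at $y_I$ shows that $I'$ meets $J_I$.

Thus $S$ contains a set $I$ together with an element of $J_I\setminus I$. For each value $u$ of $|I|$, at most $k^u\cdot R\cdot k^{w+2-u}$ sets $S$ arise in this way. Therefore
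\[
\Bigl(\frac{k}{w+3}\Bigr)^{w+3}\le\binom{k}{w+3}\le(w+3)\,R\,k^{w+2},
\]
and $R\ge c_wk$.
\end{proof}

For classes of dimension $w-1$, concentric spheres are enough.

\begin{proposition}\label{prop:spheres}
Let $A_i=\{x\in\R^w:\|x\|=i\}$ for $i=1,\dots,k$. For every affine map $T:\R^w\to\R^m$ with $m<w$, the sets $T(H(A_i))$ have a common point. For any affine scores, some point has rank at least $(k+1)/2$.
\end{proposition}

\begin{proof}
Every ray from $H(0)$ meets every $H(A_i)$. Indeed, if $H$ is a homeomorphism, the preimage of the ray is connected, unbounded and contains $0$. The general case follows by compactness.

For the first assertion, take a ray on which $T$ is constant. For the second, choose $i$ to minimize $\ell_i(H(0))$, and take two opposite rays from $H(0)$. Along one of them, at least half of the $k-1$ functions $\ell_j-\ell_i$, $j\ne i$, are nondecreasing, and hence nonnegative. A point of $A_i$ whose image lies on that ray has rank at least $1+(k-1)/2$.
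\end{proof}

\section{Applications to deep networks}\label{sec:app}

A DNN with activation $\sigma:\R\to\R$ is a map
\[
T_L\circ\sigma\circ T_{L-1}\circ\dots\circ\sigma\circ T_0,
\]
where the $T_l$ are affine and $\sigma$ acts on each coordinate. It has width at most $w$ if $T_0,\dots,T_{L-1}$ take values in spaces of dimension at most $w$. We allow $L=0$. By a leaky ReLU we mean $\max(t,\lambda t)$ with $0<\lambda<1$.

The first lemma goes back to Johnson \cite{Joh}.

\begin{lemma}\label{lem:straight}
Let $\sigma$ be continuous and monotone. The restriction to $\R^w\subset\R^n$ of a DNN of width at most $w$ has the form $T\circ H$, where $T$ is affine and $H$ is a locally uniform limit of homeomorphisms of $\R^w$.
\end{lemma}

\begin{proof}
Add unused neurons so that every hidden layer has size $w$. Let $T$ be the last affine map, and let $H$ be the composition of the preceding maps. Each affine map in $H$ is a limit of invertible ones. The function $\sigma$ is the limit, as $\eta\downarrow0$, of the homeomorphisms $t\mapsto\sigma(t)\pm\eta t$, where the sign is $+$ if $\sigma$ is nondecreasing and $-$ otherwise.
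\end{proof}

Let $\cN_w$ be the class of locally uniform limits of DNNs of width at most $w$, with arbitrary input and output dimensions. It contains all affine maps, and it is closed under composition and under locally uniform limits.

\begin{lemma}\label{lem:append}
Let $\sigma$ be standard, let $N\le w-1$, and let $\varphi:\R^N\to\R$ be continuous. Then the map $y\mapsto(y,\varphi(y))$ belongs to $\cN_w$. This holds for every $w\ge2$, whether or not $w\le n$.
\end{lemma}

\begin{proof}
For ReLU this is due to Hanin and Sellke. By \cite[Proposition 3]{HS}, on each compact set $\varphi$ is a uniform limit of functions obtained from an affine function by repeatedly taking the maximum or the minimum with another affine function. For affine $\ell$, the maps $(y,t)\mapsto(y,\max(t,\ell(y)))$ and $(y,t)\mapsto(y,\min(t,\ell(y)))$ are computed on any compact set by one hidden layer of $N+1$ neurons. The iterates of a leaky ReLU converge to ReLU, so that case follows as well.

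In the remaining case we use a second-order expansion, a device also used by Kidger and Lyons \cite{KL}. Let $\sigma$ be $C^2$ near $t_0$, with $\sigma'(t_0)\sigma''(t_0)\ne0$. As $\eta\to0$,
\[
\sigma_\eta(t):=\frac{\sigma(t_0+\eta t)-\sigma(t_0)}{\eta\,\sigma'(t_0)}=t+c\eta t^2+o(\eta)
\]
locally uniformly in $t$, where $c\ne0$. Apply $\sigma_\eta$ to the last coordinate and $\sigma_{\eta'}$ to the others, and let $\eta'\to0$. This shows that $(y,t)\mapsto(y,\sigma_\eta(t))$ belongs to $\cN_w$.

Let $V$ be the set of continuous functions $\psi$ on $\R^N$ such that $(y,t)\mapsto(y,t+\psi(y))$ belongs to $\cN_w$. Composing such maps and rescaling $t$ shows that $V$ is a vector space. It is closed under locally uniform limits and contains the affine functions. If $\psi\in V$, then
\[
(y,t)\mapsto\Bigl(y,\ \frac{\sigma_\eta(\psi(y)+\eta t)-\psi(y)}{\eta}\Bigr)
\]
belongs to $\cN_w$, and it converges to $(y,\,t+c\,\psi(y)^2)$ as $\eta\to0$. So $\psi^2\in V$, and $V$ is an algebra. By the Weierstrass theorem, $V$ contains $\varphi$. Now put $t=0$.
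\end{proof}

\begin{proposition}\label{prop:realize}
For a standard activation, the map $G\circ L$ of Theorem~\ref{thm:list} belongs to $\cN_w$.
\end{proposition}

\begin{proof}
Start from $Lx\in\R^{w-1}$. After $j$ stages we hold the values $G_1,\dots,G_j$ and a vector in $\R^{w-1-j}$ on which the remaining components of $G$ depend. These are $w-1$ numbers in all. By Lemma~\ref{lem:append} we can append $G_{j+1}$. Then we apply to the vector the next linear map in Definition~\ref{def:tri}, which frees one coordinate again. After $q$ stages we discard the vector.
\end{proof}

For the lower bounds we use the following \emph{test dataset} with $k$ classes, placed in $\R^w\subset\R^n$. It is the family of Proposition~\ref{prop:example} if $d\le w-2$, and the family of Proposition~\ref{prop:spheres} otherwise. It depends only on $w$, $d$ and $k$. We can now prove Result~1.

\begin{theorem}\label{thm:one}
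Let $m<w\le n$ and $q=q(w,d)$.
\begin{enumerate}
\item[(a)] Let $F:\R^n\to\R^m$ be a DNN of width at most $w$ with a continuous monotone activation. For the test dataset, any $\min(k,q)$ of the sets $F(A_i)$ have a common point. If $m<q$, all $k$ of them have a common point.
\item[(b)] Let $m\ge q$, and let the activation be standard. For every dataset there is a DNN $F:\R^n\to\R^m$ of width at most $w$ such that no point lies in more than $q$ of the sets $F(A_i)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (a) follows from Lemma~\ref{lem:straight}, together with Theorem~\ref{thm:overlap} if $q$ is finite and Proposition~\ref{prop:spheres} otherwise.

For (b), apply Theorem~\ref{thm:list} with $Z=\bigcup_iA_i$, with $f=i$ on $A_i$, and with $\varepsilon=1/2$. The inequality there is strict and $Z$ is compact. So, by Proposition~\ref{prop:realize}, it also holds for some DNN $F:\R^n\to\R^q$ of width at most $w$. If $y\in F(A_i)$, then some coordinate of $y$ is at distance less than $1/2$ from $i$. For a given $y$ this can hold for at most $q$ integers $i$. If $m>q$, add constant outputs.
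\end{proof}

\begin{remark}\label{rem:scope}
In (b), the candidate labels are obtained simply by rounding the latent coordinates. In (a), no decoder can undo the collision. The proof of (a) also applies to any homeomorphism of $\R^w$ followed by an affine map to $\R^m$, and hence to the maps conjugate to linear ones in \cite{Yang}.

The test classes can be taken connected, as in the first question of \cite{Yang}. Concentric spheres are connected already. If $d\le w-2$, all classes have codimension at least two in $\R^w$, so the components of each class can be joined by smooth arcs that avoid the other classes. Enlarging the classes preserves all our lower bounds.
\end{remark}

That question concerns linear maps. Its worst-case answer, with multiplicities, is the following.

\begin{corollary}\label{cor:lin}
Let $m<n$. The least $r$ such that every dataset with $k$ classes admits a linear map $\R^n\to\R^m$ under which at most $r$ images share any point is $\min(k,\lfloor m/(m-d)\rfloor)$ if $m>d$, and is $k$ if $m\le d$.
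\end{corollary}

\begin{proof}
Take $w=m+1$. The lower bound is Theorem~\ref{thm:one}(a). For the upper bound when $m>d$, take the map $L$ used in the proof of (b). Classes that share a point under $L$ also share a point under $G\circ L$, so there are at most $q(m+1,d)=\lfloor m/(m-d)\rfloor$ of them.
\end{proof}

We turn to classifiers. For a DNN $s=(s_1,\dots,s_k):\R^n\to\R^k$, the rank of $x\in A_i$ is the number of $j$ with $s_j(x)\ge s_i(x)$. The output layer is not counted in the width.

\begin{theorem}\label{thm:two}
Let $w\le n$ and $q=q(w,d)$, and consider DNNs $\R^n\to\R^k$ of width at most $w$.
\begin{enumerate}
\item[(a)] Suppose that $2q\le w+1$. For a standard activation, every dataset admits a DNN with all ranks at most $q$. For a continuous monotone activation, every DNN gives some point of the test dataset rank at least $\min(k,q)$.
\item[(b)] Suppose that $2q>w+1$. For a continuous monotone activation, every DNN gives some point of the test dataset rank at least $c_wk$.
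\end{enumerate}
\end{theorem}

\begin{proof}
The lower bounds follow from Lemma~\ref{lem:straight}, Theorem~\ref{thm:rank} and Proposition~\ref{prop:spheres}.

For the upper bound we use squared polynomials, as in the classical proof that cyclic polytopes are neighbourly \cite{Gale}. Cyclic polytopes have been used for output layers in \cite{GVL}. Choose $\varepsilon>0$ with $\varepsilon^2k^{2q-2}<4^{-q}$. By Theorem~\ref{thm:list} and Proposition~\ref{prop:realize}, there is a map $F:\R^n\to[1,k]^q$ in $\cN_w$ such that $\min_j|F_j(x)-i|<\varepsilon$ for $x\in A_i$. Write
\[
p_x(t)=\prod_{j=1}^q(t-F_j(x))^2=t^{2q}+b_1(x)t^{2q-1}+\dots+b_{2q}(x),
\]
and define the scores
\[
s_l(x)=b_{2q}(x)-p_x(l),\qquad l=1,\dots,k.
\]
They are affine functions of $b_1(x),\dots,b_{2q-1}(x)$.

Let $x\in A_i$ and $s_l(x)\ge s_i(x)$. Then $p_x(l)\le p_x(i)\le\varepsilon^2k^{2q-2}<4^{-q}$, so $|l-F_j(x)|<1/2$ for some $j$. At most $q$ labels $l$ have this property. Hence all ranks are at most $q$. By compactness of the classes, this remains true under small uniform perturbations of $s$ on the data.

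It remains to show that $s\in\cN_w$, using only $2q-1\le w$ coordinates. Starting from $F_1,\dots,F_q$, append $b_2,\dots,b_q$ one at a time by Lemma~\ref{lem:append}. Since $b_1=-2\sum_jF_j$, an affine map now leaves us with just $b_1,\dots,b_q$. Let $e_1,\dots,e_q$ be the nonleading coefficients of $\prod_j(t-F_j)$, in order of decreasing degree. For $l\le q$, the difference $b_l-2e_l$ is a polynomial in $e_1,\dots,e_{l-1}$. So all the $e_l$, and therefore all the $b_l$, are polynomials in $b_1,\dots,b_q$. Append $b_{q+1},\dots,b_{2q-1}$, and finish with the affine map that gives the scores.
\end{proof}

\begin{corollary}[Result 2]
Let $n\ge2$, $1\le d\le n$ and $r\ge1$, and let the activation be standard. The least width at which every dataset has a top-$r$ classifier is $\min(n+1,W)$. Here $W=d+2+\lfloor d/r\rfloor$ if $r\le d$ or $d=1$, and $W=d+3$ if $r>d\ge2$.
\end{corollary}

\begin{proof}
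Width $n+1$ always suffices. Indeed, take a continuous $\varphi:\R^n\to\R$ equal to $i$ on $A_i$. By Lemma~\ref{lem:append}, the scores $2l\varphi-l^2$ can be approximated at this width, and they give every point rank one.

Let $2\le w\le n$. Since $k$ is arbitrary, Theorem~\ref{thm:two} shows that width $w$ suffices if and only if $q\le r$ and $2q\le w+1$. Put $g=w-1-d$. The first condition is equivalent to $d<rg$, that is, to $w\ge d+2+\lfloor d/r\rfloor$. The second holds whenever $g\ge2$, because then $2q\le w-1$. For $g=1$ it reads $2(d+1)\le d+3$, that is, $d=1$. These conditions together are equivalent to $w\ge W$. Finally, width one fails because width two does.
\end{proof}

The last theorem concerns approximation and proves Result~3.

\begin{theorem}\label{thm:three}
Let $m<w\le n$ and $q=q(w,d)$, and consider DNNs $F:\R^n\to\R^m$ of width at most $w$.
\begin{enumerate}
\item[(a)] If $m\ge q$ and the activation is standard, then for every compact $Z\subset\R^n$ with $\dim Z\le d$, every continuous $f:Z\to[0,1]$ and every $\varepsilon>0$, some $F$ satisfies $\min_j|F_j-f|<\varepsilon$ on $Z$.
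\item[(b)] If $m<q$, there are such $Z$ and $f$ for which every $F$ with a continuous monotone activation satisfies $\min_j|F_j(x)-f(x)|\ge1/(2m)$ at some $x\in Z$.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (a) follows from Theorem~\ref{thm:list} and Proposition~\ref{prop:realize}.

For (b), let $Z$ be the union of the test dataset with $m+1$ classes, and let $f=(i-1)/m$ on $A_i$. By Theorem~\ref{thm:one}(a), there are points $x_i\in A_i$ with a common image $y\in\R^m$. The $m+1$ open intervals of radius $1/(2m)$ about the numbers $f(x_i)$ are disjoint. So one of them contains no coordinate of $y$.
\end{proof}

The constants $F_j=(2j-1)/(2m)$ have error at most $1/(2m)$ for every $f$ with values in $[0,1]$. So in case (b), a narrow DNN of any depth does no better than one that ignores its input.

\section{Summary}

The linking obstruction for two classes is the first case of an obstruction given by cup products. For data of dimension $d$ and networks of width $w\le n$ with a standard activation, the number $q(w,d)$ is the least latent dimension at which the worst-case overlap stays bounded as the number of classes grows, provided that this dimension is less than $w$. It is also the exact size of that overlap. The same number, with one exceptional case caused by the affine output layer, determines the minimum width for top-$r$ classification.

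These are worst-case statements about correctness at every data point. They do not estimate the proportion of points that are confused or the depth needed in the constructions, and the lower bounds do not cover non-monotone activations.

\end{document}
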